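# Retargeting Prunes Particle Paths: Local Stability and Efficiency of Semi-Online Estimation in Strongly Mixing State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-online algorithm of Gao, Li and Chen (2025) reweights every particle path whenever the parameter moves. This retargeting was designed to remove a bias at fixed time. We ask what it does to the Monte Carlo variance on a series of large length $T$. We consider well-specified, smooth, strongly mixing models and a bootstrap filter with multinomial resampling at every step. The step sizes are $\gamma_t\propto(t_0+t)^{-\alpha}$, with $0<\alpha<1$ and $T^\kappa\le t_0\le T$ for some $\kappa>0$. The initial value is within $\sqrt{\gamma_0}\log T$ of the truth, and the particle number $N\ge T^{\alpha+\kappa}$ is polynomial in $T$. We prove that, up to logarithms, retargeting confines the complete-data scores of all surviving paths to a set of diameter $\gamma_t^{-1/2}$. With high probability the renewing step is then never triggered. For $\alpha>1/2$ the averaged iterate is asymptotically efficient, so $T^{1/2+\epsilon}$ particles suffice. In a two-state example, the same procedure without retargeting is efficient only if $N/T\to\infty$.

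## 1 INTRODUCTION

A state-space model explains observations $y_0,y_1,\dots$ through a hidden Markov chain,

$$
x_0\sim f_\theta(\cdot),\qquad x_t\mid x_{t-1}\sim f_\theta(\cdot\mid x_{t-1}),\qquad y_t\mid x_t\sim g_\theta(\cdot\mid x_t),\tag{1}
$$

where $\theta\in\mathbb R^p$ has true value $\theta^\star$. On a long series one would like to estimate $\theta^\star$ in a single pass, by

$$
\theta^\infty_{t+1}=\theta^\infty_t+\gamma_tG_t(\theta^\infty_t),\qquad G_t(\theta)\triangleq\nabla\log p_\theta(y_t\mid y_{0:t-1}).\tag{2}
$$

The conditional score $G_t$ is usually intractable. Its simplest sequential Monte Carlo (SMC) estimator applies Fisher's identity to the ancestral paths of a particle filter.

Path-space estimators deteriorate with time. At a fixed parameter value, the asymptotic variance of the estimated score grows at least quadratically in $t$ (Poyiadjis et al., 2011). The known remedies change the estimator, by a fixed lag (Olsson et al., 2008), by shrinkage (Nemeth et al., 2016) or by backward kernels (Del Moral et al., 2015; Olsson and Westerborn Alenlöv, 2020). The last two works prove time-uniform variance bounds at a fixed parameter value. When the particles drive the parameter, the closest analysis known to us is that of Tadić and Doucet (2021). They treat the $O(N^2)$ backward algorithm at fixed $N$ and prove convergence to a neighbourhood of the stationary points.

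Gao et al. (2025) keep the path-space estimator. After each update they multiply the weight of a path by

$$
a_{\theta_t}(\theta_{t+1},x_{0:t})\triangleq p_{\theta_{t+1}}(x_{0:t},y_{0:t})/p_{\theta_t}(x_{0:t},y_{0:t}).\tag{3}
$$

They give a central limit theorem as $N\to\infty$, at fixed $t$ and conditionally on the parameter trajectory. In that limit the ratios (3) are an extra source of variance. Their algorithm therefore regenerates all paths when the effective sample size (ESS) of (3) is low.

This paper asks whether retargeting really adds variance when $N$ is only polynomial in $T$. We find that it can do the opposite, because it removes the diversity of path scores that makes the estimator noisy. Our three results concern smooth, strongly mixing, well-specified models, a start near $\theta^\star$, step-size exponents $\alpha<1$, and polynomial $N\ge T^{\alpha+\kappa}$ (Assumptions A and B below). The bounds hold up to powers of $\log T$.

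First, the path scores have diameter at most $\gamma_t^{-1/2}$, and the error of the conditional score is at most $(N\gamma_t)^{-1/2}$. This error vanishes even when $T$ is much larger than $N$. Second, the iterates stay within $N^{-1/2}$ of the exact recursion (2), and their average is efficient if $\alpha>1/2$. Third, an example shows that retargeting is responsible for the gain: without it, efficiency in that example requires $N/T\to\infty$.

**Notations.** Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. An event is *negligible* if its probability is $O(T^{-k})$ for every $k$. We write $U\lesssim V$, or $U=\widetilde O(V)$, if $\{|U|>(\log T)^CV\}$ is negligible for some $C$, uniformly over time and particle indices. There are polynomially many indices, so such a bound holds for all of them at once. A bound "on $E$" means that the exceptional event is intersected with $E$.

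### 1.1 Retargeting as Fluctuating Selection

The following heuristic explains the rate. If the complete-data scores of two paths differ by $d$, a parameter move $h$ multiplies their relative weight by about $e^{d\cdot h}$. The data make the iterates fluctuate on the scale $\sqrt{\gamma_t}$ in every direction. A population of size $N$ cannot retain a family whose relative weight is far below $1/N$. So two families should not coexist for long once $|d|\sqrt{\gamma_t}$ is much larger than $\log N$.

That randomly fluctuating selection removes variation is a classical idea in population genetics (Kimura, 1954). It differs from the coalescence of particle genealogies at a fixed parameter, studied by Koskela et al. (2024). The difficulty here is that the particles themselves generate the selection. Our proof also uses the standard unbiasedness and telescoping identities for particle systems (Del Moral, 2004) and the averaging argument of Polyak and Juditsky (1992).

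## 2 THE ALGORITHMS

We study Algorithm 3 of Gao et al. (2025) with the bootstrap proposal and multinomial resampling at every step.

> **Semi-online gradient ascent with particle importance sampling (semiGA-PIS).** For $t=0,1,\dots$:
>
> **Propagation and weighting.** Extend each resampled path $x^i_{0:t-1}$ by $x_t^i\sim f_{\theta_t}(\cdot\mid x^i_{t-1})$, using the initial density at $t=0$. Set $W_t^i\propto g_{\theta_t}(y_t\mid x_t^i)$, with $\sum_iW_t^i=1$.
>
> **Conditional gradient ascent.** Set $\theta_{t+1}=\theta_t+\gamma_t\widehat G_t$, where
> $$
> \widehat G_t=\sum_iW_t^i\nabla\log p_{\theta_t}(x^i_{0:t},y_{0:t})-\frac1N\sum_i\nabla\log p_{\theta_t}(x^i_{0:t-1},y_{0:t-1}).\tag{4}
> $$
> The second sum is zero at $t=0$.
>
> **Retargeting and resampling.** Draw $N$ paths independently, with probabilities proportional to $W_t^i\,a_{\theta_t}(\theta_{t+1},x^i_{0:t})$.

The original algorithm also has a *renewing step*. It regenerates the paths if $\mathrm{ESS}(a_{\theta_k}(\theta_{k+1},x^{1:N}_{0:t}))/N$, averaged over a fixed number of the latest indices $k\le t$, is at most a fixed $r_1<1$. Here $\mathrm{ESS}(w)=(\sum_iw_i)^2/\sum_iw_i^2$. We analyse the algorithm without this step and prove that its criterion is not met, so the results hold for both versions.

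The algorithm with neither retargeting nor renewal is called *onlineGA*. For either algorithm, put $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$.

## 3 ASYMPTOTIC PROPERTIES

**Assumption A.** The state and observation spaces are Borel subsets of Euclidean spaces, with finite reference measures. For each $j\ge0$, the $j$th derivatives in $\theta$ of $\log f_\theta(x)$, $\log f_\theta(x'\mid x)$ and $\log g_\theta(y\mid x)$ are bounded uniformly in all arguments. The data follow (1) at $\theta^\star$. The Fisher information $\mathcal I=\lim_tE[G_t(\theta^\star)G_t(\theta^\star)^\top]$ is positive definite.

**Assumption B.** For fixed $c_1>0$ and $\alpha,\kappa\in(0,1)$,

$$
\gamma_t=c_1(t_0+t)^{-\alpha},\qquad T^\kappa\le t_0\le T,\qquad T^{\alpha+\kappa}\le N\le T^{1/\kappa}.
$$

The initial value is non-random and satisfies $|\theta_0-\theta^\star|\le\sqrt{\gamma_0}\log T$.

The bounds in Assumption A matter only near $\theta^\star$, since the model can be modified outside a neighbourhood that the iterates do not leave. With $t_0=T^\kappa$, the required initial accuracy is an arbitrarily small negative power of $T$.

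**Theorem 1.** *Under Assumptions A and B, semiGA-PIS satisfies the following, uniformly in $t\le T$.*

*(i) $\theta_t-\theta^\star\lesssim\sqrt{\gamma_t}$, and*

$$
\max_{i,j}\big|\nabla\log p_{\theta_t}(x^i_{0:t},y_{0:t})-\nabla\log p_{\theta_t}(x^j_{0:t},y_{0:t})\big|\lesssim\gamma_t^{-1/2}.
$$

*(ii) $\widehat G_t-G_t(\theta_t)\lesssim(N\gamma_t)^{-1/2}$.*

*(iii) Each ESS in the renewal criterion at time $t$ equals $N\{1-\widetilde O(\gamma_t)\}$. The event that any renewal is triggered by time $T$ is therefore negligible.*

**Theorem 2.** *Under Assumptions A and B, start (2) and semiGA-PIS at the same $\theta_0$.*

*(i) Uniformly in $t\le T$, $\theta_t-\theta_t^\infty\lesssim N^{-1/2}$.*

*(ii) If $\alpha>1/2$, then*

$$
\sqrt T(\bar\theta_T-\theta^\star)=\frac{\mathcal I^{-1}}{\sqrt T}\sum_{t<T}G_t(\theta^\star)+\widetilde O\Big(T^{(\alpha-1)/2}+T^{1/2-\alpha}+\sqrt{T^\alpha/N}\Big),
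$$

*and hence*

$$
\sqrt T(\bar\theta_T-\theta^\star)\xrightarrow{\mathrm D}\mathcal N(0,\mathcal I^{-1}).\tag{5}
$$

By efficiency we mean (5), which is the limit law of the exact maximum likelihood estimator in regular identifiable models (Douc et al., 2004). Taking $\alpha$ near $1/2$ and $\kappa$ small gives (5) with $N=T^{1/2+\epsilon}$, for any $\epsilon>0$. If the path density depends on a recursively updated summary of fixed dimension, as in Gao et al. (2025), the total cost is then $O(T^{3/2+\epsilon})$ with high probability.

## 4 AN EXAMPLE WITHOUT RETARGETING

Let the states be independent and $\{0,1\}$-valued, with log-odds $\chi(\theta)$. Here $\chi$ is smooth, it and its derivatives are bounded, and $\chi(\theta)=\theta$ on $[-1,1]$. Each observation equals the state with probability $3/4$ and is flipped otherwise. With $\theta^\star=0$, Assumption A holds and $\mathcal I=1/16$.

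**Theorem 3.** *In this model, run onlineGA under Assumption B. For large $T$ and $T/2\le t\le T$,*

$$
P\Big(|\widehat G_t-G_t(\theta_t)|\ge c\min\{1,\sqrt{T/N}\}\Big)\ge c.
$$

*If $\alpha>1/2$, then (5) holds if and only if $N/T\to\infty$.*

For instance, take $\alpha=0.55$ and $N=\lceil T^{0.65}\rceil$. The final score error is $\widetilde O(T^{-0.05})$ with retargeting and does not vanish without it. Only the retargeted average is efficient.

## 5 CONCLUSIONS

Under Assumptions A and B, the ratios (3) prune the particle paths, and the pruning stabilises the conditional score. The path-space estimator then yields an efficient averaged estimate without backward sampling, shrinkage or renewal. In the example, retargeting lowers the number of particles needed from more than order $T$ to at most $T^{1/2+\epsilon}$.

**LIMITATIONS.** The analysis does not cover a distant starting value. It also excludes $\alpha=1$ and the unbounded models used in the experiments of Gao et al. (2025). The logarithmic factors are not optimised, and no matching lower bound is proved for semiGA-PIS. The lower bound for onlineGA concerns one model. We do not claim that the pruned paths approximate the joint smoothing distribution.

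---

# Supplementary Materials

## A FRAMEWORK AND LEMMAS

Throughout, $T$ is large, $\lambda=\log T$, $m=\lceil\lambda^2\rceil$ and $\Delta_t=\theta_t-\theta^\star$. By Assumption B, $\gamma_t$ and $(N\gamma_t)^{-1}$ are at most $T^{-c}$. Also $\gamma_k/\gamma_t\to1$ uniformly for $|k-t|\le\lambda^3/\gamma_t$. When $t$ is fixed we write $\gamma=\gamma_t$.

Let $\mathcal F_t$ be generated by $y_{0:t-1}$ and the algorithm up to and including propagation at time $t$. Let $\mathcal G_t$ contain in addition all observations, and let $\mathcal G_{-1}$ be generated by the observations alone. Given $\mathcal F_t$, the observation $y_t$ has its true predictive law. Given $\mathcal G_{t-1}$, the value $\theta_t$ is known and the time-$t$ paths are independent with a common law $\mu_t$.

### A.1 The exact filter

Let $\eta_t^\vartheta$ be the law of $X_t$ given $y_{0:t-1}$ under the parameter $\vartheta$. Let $\eta_{s,t}^\vartheta(x)$ be its law given $X_s=x$ and $y_{s:t-1}$. Put

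$$
p_t^\vartheta(y)=\eta_t^\vartheta(g_\vartheta(y\mid\cdot)),\quad \ell_t(\vartheta)=\log p_\vartheta(y_{0:t-1}),\quad G_t^\star=G_t(\theta^\star),\quad H_t=\nabla G_t(\theta^\star).
$$

Under Assumption A, two filters whose initial laws at time $s$ have bounded derivatives differ at time $t$, derivatives included, by at most $C\rho^{t-s}$ in total variation (Tadić and Doucet, 2020, Theorem 2.2). Telescoping over the starting time gives

$$
\|\nabla^j\eta_t^\vartheta\|\le C,\qquad\|\nabla^j\{\eta_{s,t}^\vartheta(x)-\eta_t^\vartheta\}\|\le C\rho^{t-s},\qquad j\le3.\tag{6}
$$

Thus $\log p_t^\vartheta(y)$ has three bounded derivatives, and $G_t^\star$ is within $C\rho^k$ of a fixed function of $y_{t-k:t}$. We have $E[G_t^\star\mid\mathcal F_t]=0$ and $E[H_t+G_t^\star G_t^{\star\top}\mid\mathcal F_t]=0$. Uniform ergodicity of the hidden chain then gives

$$
\big|E[G_t^\star G_t^{\star\top}\mid\mathcal F_s]-\mathcal I\big|+\big|E[H_t\mid\mathcal F_s]+\mathcal I\big|\le C\rho^{t-s}.\tag{7}
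$$

Define $\Delta^\circ_0=\Delta_0$ and $\Delta^\circ_{t+1}=(\mathrm{Id}-\gamma_t\mathcal I)\Delta_t^\circ+\gamma_tG_t^\star$. Put $K_{k,t}=\gamma_k\prod_{j=k+1}^{t-1}(\mathrm{Id}-\gamma_j\mathcal I)$. Since $|K_{k,t}|\le\gamma_ke^{-c\gamma_t(t-k-1)}$, for each fixed real $b$,

$$
\sum_{k<t}|K_{k,t}|\gamma_k^b\le C\gamma_t^b,\qquad\sum_{k<t}|K_{k,t}|^2\gamma_k^b\le C\gamma_t^{b+1}.\tag{8}
$$

By Assumption B and Azuma's inequality, $|\Delta_t^\circ|\le C\lambda\sqrt{\gamma_t}$ outside a negligible event.

### A.2 The particles viewed at another parameter

Let $A_t(\vartheta)=\log p_\vartheta(x_{0:t},y_{0:t-1})$, a function of the path, and let $A_t^i$ be its value on path $i$. Set $Z_0=1$ and

$$
w_t^i(\vartheta)=\frac{Z_t}Ne^{A_t^i(\vartheta)-A_t^i(\theta_t)},\qquad\Gamma_t^\vartheta(\phi)=\sum_iw_t^i(\vartheta)\phi(x_t^i),\qquad Z_{t+1}=\Gamma_t^{\theta_{t+1}}\big(g_{\theta_{t+1}}(y_t\mid\cdot)\big).
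$$

Write $Q_{s,t}^\vartheta\phi(x)=E_\vartheta[\phi(X_t)\prod_{k=s}^{t-1}g_\vartheta(y_k\mid X_k)\mid X_s=x]$, with the observations held fixed.

A time-$k$ particle has parent $i$ with probability $w_{k-1}^i(\theta_k)g_{\theta_k}(y_{k-1}\mid x_{k-1}^i)/Z_k$ and then moves according to $f_{\theta_k}$. Cancelling the factors that involve $\theta_k$ gives, for every $\vartheta$,

$$
E\Big[\sum_{a\text{ child of }i}w_k^a(\vartheta)\phi(x_k^a)\,\Big|\,\mathcal G_{k-1}\Big]=w_{k-1}^i(\vartheta)\,Q_{k-1,k}^\vartheta\phi(x_{k-1}^i).\tag{9}
$$

This identity is exact even though $\theta_k$ depends on the particles.

Put $\widehat\eta_t^\vartheta=\Gamma_t^\vartheta/\Gamma_t^\vartheta(1)$ and

$$
\widehat p_t^\vartheta(y)=\widehat\eta_t^\vartheta(g_\vartheta(y\mid\cdot)),\qquad\varepsilon_t(\vartheta,y)=\log\frac{\widehat p_t^\vartheta(y)}{p_t^\vartheta(y)},\qquad\beta_t(\vartheta)=\int p_t^{\theta^\star}(y)\nabla\varepsilon_t(\vartheta,y)\,dy.
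$$

Differentiating $\log\widehat p_t^\vartheta$ and comparing with (4) gives

$$
r_t\triangleq\widehat G_t-G_t(\theta_t)=\nabla\varepsilon_t(\theta_t,y_t)+\nu_t,\qquad\nu_t=\frac1N\sum_i\nabla\log f_{\theta_t}(x_t^i\mid x_{t-1}^i),\tag{10}
$$

where $x^i_{t-1}$ is the previous state on path $i$. We have $E[\nu_t\mid\mathcal G_{t-1}]=0$, and $\nu_t\lesssim N^{-1/2}$ by Hoeffding's inequality.

### A.3 The spread and a stopping rule

Fix an integer $q\ge4$ such that $T\gamma_0^{q/2}\le1$ for large $T$. Define

$$
\|\delta\|_t=\sum_{j=1}^{q-1}\gamma_t^{j/2}|\nabla^j\delta(\theta^\star)|,\qquad M_t=\max_{i,j}\|A_t^i-A_t^j\|_t.
$$

If $\delta$ is the difference of the values of $A_t$ on two paths, then $|\nabla^q\delta|\le CT$. Taylor's formula gives

$$
\gamma_t^{j/2}|\nabla^j\delta(\vartheta)|\le C\lambda^{2q}(1+\|\delta\|_t)\quad\text{for }1\le j\le3,\ \ |\vartheta-\theta^\star|\le3\lambda^2\sqrt{\gamma_t}.\tag{11}
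$$

Let $M=\lambda^{C_0}$, with $C_0$ a large constant chosen later, and let $D=M/\sqrt\gamma$. Let $\tau$ be the first $t$ at which one of the following fails:

$$
M_t\le M,\qquad|\Delta_t|\le\lambda^2\sqrt{\gamma_t},\qquad|\widehat G_t|\le\lambda.
$$

The event $\{t\le\tau\}$ belongs to both $\mathcal F_t$ and $\mathcal G_{t-1}$. On it, $|\Delta_t|\le2\lambda^2\sqrt{\gamma_t}$, and any two paths that $\mu_t$ can produce have $\|\delta\|_t\le2M$.

*Until Theorem 1 is proved, the logarithmic exponents hidden in $\lesssim$ do not depend on $C_0$.* We use freely that any fixed power of $M$, multiplied by $\sqrt\gamma$ or by $(N\gamma)^{-1/2}$, is at most one for large $T$.

### A.4 Statements

**Lemma 1.** *Let $\xi_k$, indexed by a subinterval of $[0,T]$, be bounded by a fixed power of $T$ and measurable with respect to $\mathcal H_{k+1}$, for a filtration $\mathcal H$. Let $0\le l\le m$. Suppose that $\xi_k\lesssim a_k$ and, except for the first $l$ indices, $E[\xi_k\mid\mathcal H_{k-l}]\lesssim b_k$. Here $a_k\ge T^{-C}$ and $b_k\ge0$ are non-random. Then, for non-random matrices $K_k$,*

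$$
\sum_kK_k\xi_k\lesssim\Big(\sum_k|K_k|^2a_k^2\Big)^{1/2}+\sum_k|K_k|b_k.
$$

**Lemma 2.** *Let $B_0,\dots,B_n$ be a real martingale with increments bounded by $b$. For every integer $j\ge1$,*

$$
P\Big(\max_{u\le v}(B_u-B_v)\le b,\ \ \sum_k(B_{k+1}-B_k)^2\ge151jb^2\Big)\le2^{-j}.
$$

**Lemma 3.** *Consider any $\mathcal F$-adapted recursion $\theta_{t+1}=\theta_t+\gamma_t\{G_t(\theta_t)+r_t\}$ from $\theta_0$, with $|r_t|\le CT$. Suppose that $\{t\le\tau'\}\in\mathcal F_t$, and that $\Delta_t\lesssim\sqrt{\gamma_t}$ and $r_t\lesssim1$ on this event. Then, on $\{t\le\tau'\}$ and $\{T\le\tau'\}$ respectively,*

$$
\Delta_t=\Delta_t^\circ+\sum_{k<t}K_{k,t}r_k+\widetilde O(\gamma_t),\tag{12}
$$

$$
\mathcal I\sum_{t<T}\Delta_t=\sum_{t<T}(G_t^\star+r_t)+\widetilde O(T^{\alpha/2}+T^{1-\alpha}).\tag{13}
$$

**Lemma 4.** *Let $\phi_\vartheta>0$ be a function of the state, possibly depending on the data. Suppose that $\log\phi_\vartheta$ and its first three $\vartheta$-derivatives are bounded by a constant. On $\{t\le\tau\}$, simultaneously for $|\vartheta-\theta_t|\le\gamma\lambda^4$,*

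$$
\nabla^j\log\frac{\widehat\eta_t^\vartheta(\phi_\vartheta)}{\eta_t^\vartheta(\phi_\vartheta)}\lesssim\frac{D^j}{\sqrt N}\quad(j=0,1,2),\qquad\beta_t(\vartheta)\lesssim\frac M{\sqrt N},\qquad\nabla\beta_t(\vartheta)\lesssim1.\tag{14}
$$

*On the same event,*

$$
r_t\lesssim\frac D{\sqrt N},\qquad E[r_t\mid\mathcal F_t]\lesssim\frac M{\sqrt N},\qquad\Delta_t-\Delta_t^\circ\lesssim\gamma+\frac M{\sqrt N}.\tag{15}
$$

For a particle $a$ at time $u$ with ancestor $i=i(a)$ at time $s\le u$, define

$$
J_{s,u}^a=A_u^a-A_s^i-(\ell_u-\ell_s),\qquad U_{s,u}^i=A_s^i(\theta_u)-A_s^i(\theta_s)+(\ell_u-\ell_s)(\theta_u)-\log\frac{Z_u}{Z_s}.
$$

The function $J$ is the contribution of the new part of the path. The number $U$ measures the cumulative selective advantage of family $i$, and is defined whether or not that family survives.

**Lemma 5.** *Outside a negligible event, for all $s\le u\le T$, all $a$ and all $|\vartheta-\theta^\star|\le1$,*

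$$
J_{s,u}^a(\vartheta)-J_{s,u}^a(\theta_u)\le U_{s,u}^{i(a)}+2\lambda^2.
$$

**Lemma 6 (pruning).** *If $C_0$ is large enough, then $M_t\lesssim M^{3/4}$ on $\{t\le\tau\}$.*

## B PROOFS OF THE LEMMAS

We use one consequence of Markov's inequality throughout. For variables bounded by a power of $T$, a bound $\lesssim a$ with non-random $a\ge T^{-C}$ is preserved by conditional expectation. If it holds for each $y$ with uniform probability bounds, it is also preserved by integration over $y$.

**Proof of Lemma 1.** Truncate $\xi_k$ at $\lambda^Ca_k$. This changes the variables only on a negligible event, and their conditional means by $\widetilde O(a_k/T)$. After centring, each residue class modulo $l+1$ is a martingale difference sequence. Apply Azuma's inequality to each class, and bound the first $l$ terms directly. ∎

**Proof of Lemma 2.** Start at any stopping time. Stop when the displacement leaves $[-b,4b]$, when the new sum of squared increments reaches $150b^2$, or at time $n$.

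The stopped displacement lies in $[-2b,5b]$ and has conditional mean zero. It therefore exceeds $4b$ with conditional probability at most $1/3$. The sum of squares has conditional mean at most $25b^2$, so it reaches $150b^2$ with conditional probability at most $1/6$.

Each such stage contributes at most $151b^2$ to the sum of squares. On the event in the lemma, $j$ successive stages must all end in one of these two ways. ∎

**Proof of Lemma 3.** With $R_k=G_k(\theta_k)-G_k^\star+\mathcal I\Delta_k$,

$$
\Delta_{k+1}=(\mathrm{Id}-\gamma_k\mathcal I)\Delta_k+\gamma_k(G_k^\star+r_k+R_k).
$$

On $\{k\le\tau'\}$ we have $R_k\lesssim\sqrt{\gamma_k}$. For $k\ge m$, also $R_k=(H_k+\mathcal I)\Delta_{k-m}+\widetilde O(\gamma_k)$. Apply Lemma 1 and (7) to $(H_k+\mathcal I)\Delta_{k-m}1\{k-m\le\tau'\}$. On $\{t\le\tau'\}$ this gives

$$
\sum_{k<t}K_kR_k\lesssim\Big(\sum_{k<t}|K_k|^2\gamma_k\Big)^{1/2}+\sum_{k<t}|K_k|\gamma_k.
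$$

Taking $K_k=K_{k,t}$ and using (8) proves (12). For (13), divide the recursion by $\gamma_k$, sum, and take $K_k=\mathrm{Id}$. Summation by parts gives $\sum_{k<T}(\Delta_{k+1}-\Delta_k)/\gamma_k\lesssim\gamma_T^{-1/2}\le CT^{\alpha/2}$. ∎

**Proof of Lemma 4.** Let $s=t-m$. For $s<k\le t$ put

$$
h_k^\vartheta=Q_{k,t}^\vartheta\phi_\vartheta,\qquad F_k(\vartheta)=A_k(\vartheta)-A_k(\theta_k)+\log h_k^\vartheta(x_k),\qquad\zeta_k=\frac{e^{F_k}}{\mu_k(e^{F_k})}.
$$

Let $\bar\zeta_k^\phi$ be the average of $\zeta_k$ over the time-$k$ paths. By (9), it equals $\Gamma_k^\vartheta(h_k^\vartheta)/\Gamma_{k-1}^\vartheta(h_{k-1}^\vartheta)$. Hence

$$
\log\widehat\eta_t^\vartheta(\phi_\vartheta)=\log\frac{\Gamma_s^\vartheta(Q_{s,t}^\vartheta\phi_\vartheta)}{\Gamma_s^\vartheta(Q_{s,t}^\vartheta1)}+\sum_{k=s+1}^t\big(\log\bar\zeta_k^\phi-\log\bar\zeta_k^1\big).\tag{16}
$$

The ratio on the right is a mixture of the numbers $\eta_{s,t}^\vartheta(x_s^i)(\phi_\vartheta)$. The $j$th derivatives of the mixing weights have total mass at most $CT^j$. By (6), the first term and its first two derivatives agree with those of $\log\eta_t^\vartheta(\phi_\vartheta)$ up to $CT^2\rho^m$. If $t<m$, the sum starts at $k=0$ and the first term is exactly $\log\eta_t^\vartheta(\phi_\vartheta)$.

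Work on $\{k\le\tau\}$, with $|\vartheta-\theta_k|\le2\gamma\lambda^4$. Assumption A bounds the oscillation of $\log h_k^\vartheta$ by $C$ and its $j$th derivative by $Cm^j$. By (11), the oscillation of $F_k$ over the possible paths is at most $C$. That of $\nabla^jF_k$ is at most $\lambda^CD^j$ for $1\le j\le3$. Thus

$$
C^{-1}\le\zeta_k\le C,\qquad|\nabla^j\zeta_k|\le\lambda^CD^j,\qquad\mu_k(\zeta_k)\equiv1.
$$

Hoeffding's inequality given $\mathcal G_{k-1}$ yields $\nabla^j(\bar\zeta_k-1)\lesssim D^j/\sqrt N$ for $j\le2$. A net of polynomial size and the bound on the next derivative make this simultaneous in $\vartheta$. On $\{t\le\tau\}$ we have $|\theta_k-\theta_t|\le\gamma\lambda^4$ for all $k$ in (16). This proves the first bound in (14).

Both $p_t^\vartheta$ and $\widehat p_t^\vartheta$ are probability densities in $y$, so each integrates its own score to zero. Therefore

$$
\beta_t(\vartheta)=\int(p_t^{\theta^\star}-\widehat p_t^\vartheta)\nabla\varepsilon_t\,dy-\int(\widehat p_t^\vartheta-p_t^\vartheta)\nabla\log p_t^\vartheta\,dy.
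$$

The bound just proved gives $\nabla^j\varepsilon_t\lesssim D^j/\sqrt N$ and $p_t^{\theta^\star}-\widehat p_t^\vartheta\lesssim\sqrt\gamma$. So $\beta_t\lesssim M/\sqrt N$. Differentiating the identity gives $\nabla\beta_t\lesssim(D+\sqrt\gamma D^2)/\sqrt N\lesssim1$.

Finally, (15) follows from (10), the identity $E[r_t\mid\mathcal F_t]=\beta_t(\theta_t)+\nu_t$, Lemmas 1 and 3, and (8). ∎

**Proof of Lemma 5.** Fix $\vartheta$. By (9), the total weight $\sum_{a:i(a)=i}w_u^a(\vartheta)$ has conditional mean $w_s^i(\vartheta)Q_{s,u}^\vartheta1(x_s^i)$ given $\mathcal G_s$. The oscillation of $\log Q_{s,u}^\vartheta1$ is bounded, so $Q_{s,u}^\vartheta1\le Ce^{(\ell_u-\ell_s)(\vartheta)}$. By Markov's inequality, except with probability $e^{-\lambda^2}$, every descendant $a$ of $i$ satisfies

$$
\log w_u^a(\vartheta)\le\log w_s^i(\vartheta)+(\ell_u-\ell_s)(\vartheta)+\lambda^2+C.
$$

Take a union bound over $s,u,i$ and a $1/T$-net of the unit ball about $\theta^\star$. Both sides are $CT$-Lipschitz in $\vartheta$, so the inequality extends to the ball with a larger $C$. Substituting the definition of $w$ gives the claim. ∎

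**Proof of Lemma 6.** Fix $t$. Put $n=\lceil1/\gamma\rceil$, $L=(m+1)n$ and $s=\max(t-L,0)$. All pathwise conclusions below hold on $\{t\le\tau\}$, outside negligible events. For $s\le u\le t$, we have $|\nabla^2J_{s,u}^a|\le CL\lesssim1/\gamma$ everywhere.

*Step 1: the advantage of a family is dominated by a martingale.* For each particle $i$ at time $s$, define

$$
\Psi_u^i=A_s^i+\ell_u-\ell_s-\frac1N\sum_aA_u^a=\frac1N\sum_a\big(A_s^i-A_s^{i(a)}-J_{s,u}^a\big),\qquad d_u^i=\nabla\Psi_u^i(\theta_u).
$$

We have

$$
\frac{Z_{u+1}}{Z_u}=\widehat p_u^{\theta_{u+1}}(y_u)\cdot\frac1N\sum_ae^{A_u^a(\theta_{u+1})-A_u^a(\theta_u)}.
$$

Jensen's inequality therefore gives

$$
U_{s,u+1}^i-U_{s,u}^i\le\Psi_u^i(\theta_{u+1})-\Psi_u^i(\theta_u)-\varepsilon_u(\theta_{u+1},y_u).\tag{17}
$$

Let $\sigma$ be the first $u\ge s$ with $\max_a|\nabla J_{s,u}^a(\theta_u)|>D$. The event $E_u=\{u<\sigma,\ u\le\tau\}$ belongs to $\mathcal F_u$, and we insert its indicator whenever Lemma 1 is used in this step. On $E_u$, (11) gives $|d_u^i|\le\lambda^CD$, and $|\nabla^2\Psi_u^i|\le\lambda^CM/\gamma$ on the ball in (11). So the difference of $\Psi_u^i$ in (17) equals $\gamma_ud_u^i\cdot\widehat G_u+\widetilde O(M\gamma)$.

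By (15), $\widehat G_u-G_u^\star\lesssim\sqrt\gamma+D/\sqrt N$, and its conditional mean given $\mathcal F_u$ is $\widetilde O(\sqrt\gamma)$. By Lemma 1, the sum of $\gamma_ud_u^i\cdot(\widehat G_u-G_u^\star)$ over any $l\le L$ consecutive indices is

$$
\widetilde O\big(\gamma D\sqrt L\,(\sqrt\gamma+D/\sqrt N)+M\gamma l\big)=\widetilde O(1+M\gamma l).
$$

By (14), $\varepsilon_u(\theta_{u+1},y_u)=\varepsilon_u(\theta_u,y_u)+\widetilde O(\gamma)$ and $\varepsilon_u(\theta_u,y_u)\lesssim N^{-1/2}$. Since $\int p_u^{\theta_u}(e^{\varepsilon_u}-1)\,dy=0$,

$$
E[\varepsilon_u(\theta_u,y_u)\mid\mathcal F_u]=\int(p_u^{\theta^\star}-p_u^{\theta_u})\varepsilon_u\,dy+\int p_u^{\theta_u}(1+\varepsilon_u-e^{\varepsilon_u})\,dy\lesssim\sqrt{\frac\gamma N}+\frac1N\lesssim\gamma.
$$

So the $\varepsilon$ terms sum to $\widetilde O(1)$ over any subinterval of the window.

Define the $\mathcal F$-martingale

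$$
B_v^i=\sum_{k=s}^{v-1}\gamma_k1_{E_k}\,d_k^i\cdot G_k^\star.
$$

Its increments are surely at most one in size, and $B_v^i\lesssim\gamma D\sqrt L\lesssim M$. We have shown that, for $s\le u\le v\le\min(t,\sigma)$,

$$
U_{s,v}^i-U_{s,u}^i\le B_v^i-B_u^i+\lambda^C\{1+M\gamma(v-u)\}.\tag{18}
$$

*Step 2: the new parts of the paths add little spread.* Since $U_{s,s}^i=0$, (18) gives $U_{s,v}^i\le\lambda^CM$. Apply Lemma 5 with $\vartheta=\theta_v+\sqrt{M\gamma}\,e$, where $e$ is a unit vector along $\nabla J_{s,v}^a(\theta_v)$. Taylor's formula gives

$$
\sqrt{M\gamma}\,|\nabla J_{s,v}^a(\theta_v)|\le\lambda^CM+CLM\gamma.
$$

Thus $\nabla J_{s,v}^a(\theta_v)\lesssim D/\sqrt M$ for $v\le\min(t,\sigma)$. For large $C_0$ this excludes $v=\sigma$, so $\sigma>t$. The Hessian bound extends the estimate to

$$
\nabla J_{s,v}^a(\vartheta)\lesssim\sqrt{M/\gamma}\qquad\text{for }s\le v\le t,\ \ |\vartheta-\theta^\star|\le3\lambda^2\sqrt\gamma.\tag{19}
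$$

The difference $J_{s,t}^a-J_{s,t}^b$ is a sum of $O(L)$ log-densities, because the $\ell$ terms cancel. Its derivatives of orders $2,\dots,q-1$ are therefore at most $CL$. Together with (19), this gives

$$
\|J_{s,t}^a-J_{s,t}^b\|_t\lesssim\sqrt M.\tag{20}
$$

If $s=0$, then $\|A_0^i-A_0^j\|_t\le C\sqrt\gamma$ and the lemma follows. Assume from now on that $t=s+L$.

*Step 3: surviving families have nearby scores along the iterates.* Suppose that $i$ has a descendant at time $t$. For $s\le u\le v\le t$, let $a$ be the time-$u$ ancestor of that descendant. Lemma 5 on $[u,v]$, with $\vartheta=\theta_v$, gives $U_{u,v}^a\ge-2\lambda^2$. The definitions give

$$
U_{u,v}^a=U_{s,v}^i-U_{s,u}^i+J_{s,u}^a(\theta_v)-J_{s,u}^a(\theta_u).
$$

By (19), the last difference is $\widetilde O(\sqrt M)$. Combining these facts with (18),

$$
B_u^i-B_v^i\le\lambda^C\{\sqrt M+M\gamma(v-u)\}.
$$

Put $n'=\lceil1/(\gamma\sqrt M)\rceil$. Within any interval of length $n'$, the martingale of a surviving family falls by at most $\lambda^C\sqrt M$. Apply Lemma 2 with $j=m$ to every family and every such interval. No conditioning on survival is involved, since that lemma bounds the probability of a joint event. Every surviving $i$ therefore satisfies

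$$
\gamma^2\sum_{k=u}^{u+n'-1}(d_k^i\cdot G_k^\star)^2\lesssim M,\qquad s\le u\le t-n'.
$$

Let $i$ and $j$ both survive, and put $\delta=A_s^i-A_s^j$. Since $d_k^i-d_k^j=\nabla\delta(\theta_k)$, the same bound holds with $\nabla\delta(\theta_k)$ in place of $d_k^i$.

For $k$ in this interval, Lemma 1 gives $\theta_k-\theta_u\lesssim\gamma\sqrt{n'}+\gamma^{3/2}n'\lesssim\sqrt\gamma M^{-1/4}$. By (11), $\nabla\delta(\theta_k)-\nabla\delta(\theta_u)\lesssim M^{3/4}/\sqrt\gamma$. Hence

$$
\gamma^2\sum_{k=u}^{u+n'-1}\big(\nabla\delta(\theta_u)\cdot G_k^\star\big)^2\lesssim M+\gamma n'M^{3/2}\lesssim M.
$$

By (7) and Lemma 1, $\sum_kG_k^\star G_k^{\star\top}=n'\mathcal I+\widetilde O(\sqrt{n'})$, which dominates $n'\mathcal I/2$. Consequently

$$
\sqrt\gamma\,\nabla\delta(\theta_u)\lesssim M^{3/4},\qquad s\le u\le t-n'.\tag{21}
$$

*Step 4: the iterates explore enough to control all derivatives.* For a polynomial $\mathsf P$ of degree less than $q$, put $\|\mathsf P\|=\sum_{j=1}^{q-1}|\nabla^j\mathsf P(0)|$. Let $z_u=\Delta_u^\circ/\sqrt\gamma$, so that $z_u\lesssim1$. We can write $z_{u+n}=z'+\xi$, where $z'$ is $\mathcal F_u$-measurable, $|z'|\le|z_u|$, and

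$$
\xi=\gamma^{-1/2}\sum_{k=u}^{u+n-1}K_{k,u+n}G_k^\star.
$$

The summands are martingale differences of size $O(\sqrt\gamma)$. By (7), given $\mathcal F_u$, the sum of their outer products has variance $O(\gamma)$ and mean tending to $\Sigma=\int_0^1\mathcal Ie^{-2r\mathcal I}dr$, which is positive definite. Both estimates are uniform in the past. By the martingale central limit theorem, the conditional law of $\xi$ converges to $\mathcal N(0,\Sigma)$ along every sequence of times and pasts.

Polynomials of norm one, modulo constants, form a compact set. The gradient of each vanishes only on a Lebesgue-null set. A subsequence argument therefore gives $c>0$ such that, for large $T$ and every $\mathsf P$,

$$
P\big(|\nabla\mathsf P(\xi)|\ge c\|\mathsf P\|\ \big|\ \mathcal F_u\big)\ge\tfrac12.
$$

For each pair $i,j$, let $\mathsf P$ be the Taylor polynomial at zero, of degree $q-1$, of $z\mapsto\delta(\theta^\star+\sqrt\gamma z)$. It is $\mathcal F_s$-measurable, and $\|\mathsf P\|=\|\delta\|_t$. Apply the last display to $\mathsf P(z'+\cdot)$, whose norm is at least $c(1+|z'|)^{-q}\|\mathsf P\|$, in $m$ successive blocks. Except with probability $2^{-m}$, some $u\in\{s+n,\dots,s+mn\}$ satisfies

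$$
\|\delta\|_t\le C(1+|z_{u-n}|)^q\,|\nabla\mathsf P(z_u)|.
$$

By Taylor's formula and (15),

$$
\nabla\mathsf P(z_u)-\sqrt\gamma\,\nabla\delta(\theta_u)\lesssim1+M\big(\sqrt\gamma+M/\sqrt{N\gamma}\big)\lesssim1.
$$

All these times satisfy $u\le t-n'$. So (21) gives $\|A_s^i-A_s^j\|_t\lesssim M^{3/4}$ for every surviving pair. Adding (20) proves the lemma. ∎

## C PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Choose $C_0$ so large that Lemma 6 applies and its bound $\lambda^CM^{3/4}$ is at most $M$. On $\{t\le\tau\}$, outside a negligible event, we then have $M_t\le M$. By (15), we also have $|\Delta_t|\le C\lambda\sqrt{\gamma_t}$ and $|\widehat G_t|\le C$. Thus $\{\tau=t\}$ is negligible, uniformly in $t$, and so is $\{\tau\le T\}$.

From now on $M$ is absorbed into $\lesssim$. Part (i) follows from (11), and part (ii) from (15).

For (iii), (11) shows that the logarithms of the weights in each ESS have oscillation $\widetilde O(\gamma D)=\widetilde O(\sqrt\gamma)$. The quantity $N/\mathrm{ESS}-1$ is the squared coefficient of variation of these weights, so it is $\widetilde O(\gamma)$. The algorithms with and without renewal agree until the first renewal is triggered. ∎

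**Proof of Theorem 2(i).** Apply (12) to (2), with $r_t=0$ and $\tau'$ the first exit from the ball of radius $\lambda^2\sqrt{\gamma_t}$ about $\theta^\star$. This shows that $\theta_t^\infty-\theta^\star\lesssim\sqrt{\gamma_t}$. The difference $v_t=\theta_t-\theta_t^\infty$ therefore satisfies

$$
v_t=\sum_{k<t}K_{k,t}\big\{r_k+(H_k+\mathcal I)v_k+\widetilde O(\sqrt{\gamma_k}\,|v_k|)\big\}.
$$

By (15), (8) and Lemma 1, the terms $r_k$ contribute $\widetilde O(N^{-1/2})$.

Suppose that $v_k\lesssim b$ for all $k$, with non-random $b\ge N^{-1/2}$. Then $v_k-v_{k-m}\lesssim\gamma_k\{b+(N\gamma_k)^{-1/2}\}\lesssim\sqrt{\gamma_k}\,b$. Replace $v_k$ by $v_{k-m}$ in the middle term and use (7) and Lemma 1. This gives

$$
v_t\lesssim N^{-1/2}+\sqrt{\gamma_0}\,b.
$$

Start from $b=1$. Since $\gamma_0\le T^{-c}$ and $N\le T^{1/\kappa}$, a bounded number of repetitions proves the claim. ∎

**Proof of Theorem 2(ii).** The conditional bias $N^{-1/2}$ in (15) is too large to sum over $T$ steps. We first prove that it improves at lag $m$:

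$$
E[\beta_t(\theta_{t-m})\mid\mathcal G_{t-m}]\lesssim1/N,\qquad t\ge m.\tag{22}
$$

Differentiate (16) at $\vartheta=\theta_{t-m}$, with $\phi_\vartheta=g_\vartheta(y\mid\cdot)$. Each $\nabla\log\bar\zeta_k$ is surely bounded by $CT$, and $p_t^{\theta^\star}$ is a function of the data. It therefore suffices to prove $E[\nabla\log\bar\zeta_k\mid\mathcal G_{k-1}]\lesssim1/N$ on $\{k\le\tau\}$, for both test functions in (16).

Write

$$
\nabla\log\bar\zeta_k=\nabla\bar\zeta_k-(\bar\zeta_k-1)\nabla\bar\zeta_k+\frac{(\bar\zeta_k-1)^2\,\nabla\bar\zeta_k}{\bar\zeta_k}.
$$

The first term has conditional mean zero. The last is $\widetilde O(DN^{-3/2})=\widetilde O(1/N)$. The middle product has conditional mean $N^{-1}\mu_k(\zeta_k\nabla\zeta_k)$, so we must show that $\mu_k(\zeta_k\nabla\zeta_k)\lesssim1$.

Put $S=\nabla A_k(\theta_k)$ and $\psi=h_k^{\theta^\star}/\sup h_k^{\theta^\star}$. By (11) and the bounds on $h_k$, the oscillations of $S$ and of $\nabla F_k-S$ are $\widetilde O(\gamma^{-1/2})$ and $\widetilde O(1)$ respectively. For the same reasons, $\zeta_k=\psi/\mu_k(\psi)+\widetilde O(\sqrt\gamma)$ uniformly over paths. Since $\nabla\log\zeta_k=\nabla F_k-\mu_k(\zeta_k\nabla F_k)$,

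$$
\mu_k(\zeta_k\nabla\zeta_k)=\frac{\mu_k(\psi^2)}{\mu_k(\psi)^2}\left\{\frac{\mu_k(\psi^2S)}{\mu_k(\psi^2)}-\frac{\mu_k(\psi S)}{\mu_k(\psi)}\right\}+\widetilde O(1).
$$

The prefactor is bounded. By (9), the expression in braces equals

$$
\nabla_\theta\log\frac{\widehat\eta_{k-1}^\theta(Q_{k-1,k}^\theta\psi^2)}{\widehat\eta_{k-1}^\theta(Q_{k-1,k}^\theta\psi)}\bigg|_{\theta=\theta_k}.
$$

The function $\psi$ is determined by the data and $y$, and $\log\psi$ is bounded. Lemma 4 at time $k-1$ therefore applies to both test functions. With (6), it bounds this gradient by $C+\widetilde O(D/\sqrt N)$. This proves (22).

For $t\ge m$, decompose (10) as

$$
r_t=\{\nabla\varepsilon_t(\theta_t,y_t)-\beta_t(\theta_t)\}+\nu_t+\{\beta_t(\theta_t)-\beta_t(\theta_{t-m})\}+\beta_t(\theta_{t-m}).
$$

The first two terms are martingale differences, for $\mathcal F$ and $\mathcal G$ respectively, of size $\widetilde O((N\gamma_t)^{-1/2})$. The third is $\widetilde O(\gamma_t)$ by (14). The fourth is $\widetilde O(N^{-1/2})$ and satisfies (22). The indices $t<m$ contribute $\widetilde O(1)$. Applying Lemma 1 to each term,

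$$
\sum_{t<T}r_t\lesssim\sqrt{T^{1+\alpha}/N}+T^{1-\alpha}.
$$

Substitution in (13) gives the expansion. The martingale central limit theorem and (7) give (5). ∎

**Proof of Theorem 3.** Let $\mathcal H_t$ be the history before propagation at time $t$, and write $E_t=E[\,\cdot\mid\mathcal H_t,y_t]$. Let $S_t^i$ count the ones on the resampled path $x_{0:t-1}^i$, and let $\bar S_t$ be the average of these counts. Put

$$
V_t=\frac1{N-1}\sum_i(S_t^i-\bar S_t)^2,\qquad e_t=\sum_iW_t^i(S_t^i-\bar S_t).
$$

From (4), $r_t=\chi'(\theta_t)(e_t+e_t')$, where $e_t'=\sum_iW_t^ix_t^i-E_{\theta_t}[X_t\mid y_t]$. This is an ordinary self-normalised importance sampling error with weights in $\{1/4,3/4\}$. Thus $e_t'\lesssim N^{-1/2}$ and $E_te_t'=O(1/N)$.

Under $E_t$ the new states are independent and identically distributed. With $\omega_t=E_t\sum_i(W_t^i)^2$, we have $(1+c)/N\le\omega_t\le3/N$. Exchangeability gives

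$$
E_te_t=0,\qquad E_te_t^2=(\omega_t-1/N)V_t.
$$

Two distinct offspring choose their parents independently. The cross term in their squared difference vanishes by exchangeability, so

$$
E_tV_{t+1}=(1-\omega_t)V_t+\tfrac12E_t\sum_{a,b}W_t^aW_t^b(x_t^a-x_t^b)^2\ge(1-3/N)V_t+c.
$$

It follows that $Ee_t^2\ge c\min(t,N)/N$.

For upper bounds, put $n_*=\min(N,T)$ and

$$
\Phi_t=\frac1{N(N-1)}\sum_{i\ne j}\exp\{(S_t^i-S_t^j)/\sqrt{n_*}\}\ge1.
$$

The same calculation for two offspring gives

$$
E_t\Phi_{t+1}\le\omega_t+(1-\omega_t)\cosh(n_*^{-1/2})\Phi_t\le\frac1N+\Big(1-\frac1N\Big)e^{1/(2n_*)}\Phi_t.
$$

Whether $n_*=N$ or $n_*=T$, this implies $E\Phi_t\le C$ for $t\le T$. Hence $EV_t^2\le Cn_*^2$ and $V_t\lesssim n_*$.

The numerator of $e_t$, written with unnormalised weights, is a centred sum of conditionally independent terms. Its denominator is at least $N/4$. Hoeffding's inequality therefore gives $e_t$ sub-Gaussian conditional tails on the scale $\sqrt{V_t/N}$. Thus

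$$
e_t\lesssim1,\qquad Ee_t^4\le C(n_*/N)^2.
$$

By Lemma 1, $\sum_{k<t}K_{k,t}r_k\lesssim\sqrt{\gamma_t}$. Apply (12) up to the first exit from the ball of radius $\lambda^{C_1}\sqrt{\gamma_t}$ about $\theta^\star$. Its remainder is polynomially smaller than $\sqrt{\gamma_t}$, so for large $C_1$ an exit by time $T$ is negligible. Hence $\Delta_t\lesssim\sqrt{\gamma_t}$, and $\chi'(\theta_t)=1$ outside a negligible event.

The Paley–Zygmund inequality for $e_t^2$ now proves the first assertion, since $e_t'$ is of smaller order than $\sqrt{n_*/N}$.

If $\alpha>1/2$, then $\sum_{t<T}e_t'\lesssim\sqrt{T/N}+T/N$, and (13) gives

$$
\mathcal I\sqrt T(\bar\theta_T-\theta^\star)=T^{-1/2}\sum_{t<T}(G_t^\star+e_t)+o_P(1).
$$

The normalised martingale on the right has bounded fourth moment, by Burkholder's inequality. Since $E_te_t=0$, its variance is $\mathcal I+T^{-1}\sum_{t<T}Ee_t^2$. The second term lies between $cn_*/N$ and $Cn_*/N$.

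If $N/T\to\infty$, the contribution of the $e_t$ vanishes and (5) holds. Otherwise $n_*/N$ is bounded below along a subsequence. By uniform integrability, every limit law of $\sqrt T(\bar\theta_T-\theta^\star)$ along that subsequence has variance greater than $\mathcal I^{-1}$, so (5) fails. ∎
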